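# Oncogenetic Trees Are Extremal among Cooperative Models with the Same Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distance-based oncogenetic tree is fitted to the frequencies of single genetic events and of pairs, yet it assigns a probability to every combination of events. The guarantee of Desper *et al.* (2000) for these probabilities assumes that the tumors were generated by such a tree. We ask what the tree says when they were not. Call a distribution *cooperative* if it is positively associated once any one event is known to be present. Examples include totally positive distributions, discrete conjunctive Bayesian networks with hidden events, and trees with exponential waiting times and an independent tumor age. For a cooperative distribution with the same distances as a tree, we prove that 1) the tree gives a lower bound for the mean of every 3-convex function of a nonnegatively weighted event count, and hence for the probabilities that all, or at least one, of any set of events occur, and 2) the distribution equals that of the tree exactly when the number of events per tumor has the same third moment under both. Under a stronger form of cooperativity, which the examples above satisfy, 3) the $L_1$ distance to the tree is at most four times the difference of these third moments, for any number of events. The bound for at least one event also holds for the single-linkage tree of a cooperative distribution whose distances fit no tree. The corresponding statements for Cavender-Farris trees are false.

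**Key words:** cancer, oncogenetic trees, positive association, stochastic orders, model misspecification.

## 1. INTRODUCTION

A survey of tumors records which of $n$ genetic events are present in each. There are $2^n$ possible profiles, and a study can usually estimate only the frequencies of small combinations. Desper *et al.* (2000) converted the frequencies of events and pairs into distances, and fitted a tree with the events at its leaves and hidden events at its internal vertices. Their theorem bounds the error of the fitted distribution when the samples come from such a tree.

The distances cannot confirm that hypothesis. Tumors differ in age, events may have several prerequisites, and measurements contain false positives. A process with such features can have exactly the distances of a tree and a different distribution. This raises two questions:

1. Which predictions of the tree remain valid for such a process?
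2. What else must be measured to know that the whole distribution is close to that of the tree?

We answer both for processes that are positively associated given the presence of any one event. Among these processes, a tree is extremal for its distances. In particular, it never overestimates the frequency of a combination of events, or the fraction of tumors detected by a panel of events. The third moment of the number of events then decides whether the process has the distribution of the tree. Under a stronger dependence assumption, the same moment bounds the $L_1$ error.

The closest earlier results compare a process with *independent* events. Associated variables that are uncorrelated are independent, with an error controlled by the sum of the covariances (Newman, 1980). They also dominate their independent version in the convex and supermodular orders (Denuit *et al.*, 2001; Christofides and Vaggelatou, 2004). Our theorems are analogues one order higher: the pair frequencies are prescribed, and an arbitrary oncogenetic tree takes the place of independence.

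Some special cases and weaker forms are known. The bound for the occurrence of all events in a set is a product-type bound of the kind given by Glaz and Johnson (1984). For mixtures of identically distributed independent events, the extremal property reflects a classical solution of the moment problem (Karlin and Studden, 1966; Denuit *et al.*, 1998). The capacity theorem of Lyons (1992) implies that any distribution with the distances of a tree meets a given set with at least half the probability that the tree does. For cooperative distributions we remove the factor of one half, which gives the best possible bound.

In the study of hidden tree models, Zwiernik and Smith (2011) characterized the binary models by constraints on moments of all orders. Kandiros *et al.* (2023) bounded variational distance by pairwise correlations when *both* distributions are hidden-tree Ising models. Here only one of the two distributions is a tree. To our knowledge, neither the general extremal property nor the third-moment bound has appeared before.

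Section 2 defines the models. Section 3 constructs the comparison tree and proves the two main theorems. Section 4 gives examples that show the strength and the limits of the bounds, and Section 5 lists open questions.

## 2. TREE MODELS AND COOPERATIVE MODELS

### 2.1. The tree model

Let $L$ be a set of $n$ events, listed in a fixed order. Let $X$ be a random subset of $L$ with distribution $P$, and let $X_x$ be the indicator of $x\in X$. Put $p_S=\Pr(S\subseteq X)$, abbreviated to $p_x$, $p_{xy}$ and $p_{xyz}$ for small sets. We assume throughout that every $p_x$ is positive. We write $E^x$ and $\mathrm{Cov}^x$ for expectation and covariance given $x\in X$. For weights $w_x\ge 0$, the *weighted burden* is $N_w=\sum_x w_xX_x$, and the *burden* is $N=|X|$.

An *oncogenetic tree* $T$ has a root $r$, leaf set $L$, and a probability in $(0,1]$ on each edge. Edges are kept independently with these probabilities, and the outcome is the set of leaves still joined to $r$. We write $P_T$, $\Pr_T$ and $E_T$ for this experiment, and $q_S=\Pr_T(S\subseteq X)$.

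Merging consecutive edges and inserting edges of probability 1 does not change $P_T$. We may therefore assume that $r$ has one child and that every other internal vertex has two. Each triple of leaves then has a unique *outlier*, the leaf that separates first from the other two.

Let $a_v$ be the probability that vertex $v$ is reached, and let $x\wedge y$ be the last common ancestor of $x$ and $y$. Multiplying edge probabilities gives

$$q_{xy}=\frac{q_xq_y}{a_{x\wedge y}},\qquad q_{xyz}=\frac{q_{xy}\,q_{xz}}{q_x}\quad\text{if } z \text{ is the outlier.}\tag{1}$$

Suppose that $n\ge2$. Let $v$ be the child of $r$, let $a=a_v$, and let $A$ and $B$ be the leaf sets below the two children of $v$. We call $(A,B,a)$ the *top split*. Let $\delta$ be the point mass at the empty set, and let $R_A$ and $R_B$ be the laws of the two parts of the outcome given that $v$ is reached. Then

$$P_T=(1-a)\,\delta\otimes\delta+a\,R_A\otimes R_B.\tag{2}$$

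The marginals of $P_T$ on $A$ and on $B$ are again distributions of oncogenetic trees.

### 2.2. Distances

The distances of Desper *et al.* (2000) are

$$d(r,x)=-\log p_x,\qquad d(x,y)=\log p_x+\log p_y-2\log p_{xy}.$$

Thus $P$ and $T$ have the same distances exactly when $p_S=q_S$ for all $|S|\le 2$. If such a $T$ exists, we call the distances of $P$ *tree-like*.

The *lift* of a pair is $\ell(x,y)=p_{xy}/(p_xp_y)$. By (1), tree-like distances satisfy, for distinct events,

$$\ell(x,y)\ge1,\qquad \ell(x,z)\ge\min\{\ell(x,y),\ell(y,z)\}.\tag{3}$$

### 2.3. Cooperative distributions

We use "increasing" in the weak sense. A distribution is *associated* if any two increasing functions have nonnegative covariance (Esary *et al.*, 1967).

We call $P$ *cooperative* if, for every $x\in L$, the law of $X$ given $x\in X$ is associated. We call $P$ *strongly cooperative* if each of these conditional laws is the law of an increasing function of finitely many independent real random variables. The second property implies the first, by the inequality of Harris (1960). Both are inherited by marginals.

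Conditional association of this kind, with presence and absence interchanged, was studied by van den Berg *et al.* (2006). Representations by independent variables are discussed by Kahn (2022).

**Proposition 2.1.** *The following distributions are strongly cooperative.*

*(a) Totally positive distributions, that is, those with $P(S)P(S')\le P(S\cap S')P(S\cup S')$ for all $S,S'$.*

*(b) Conjunctive models. Finitely many hidden steps $e$ occur at independent times $t_e$, and the tumor has an independent age $\tau$. Event $x$ is present when $t_e\le\tau$ for all $e$ in a prescribed set $K_x$. Events may then be misreported independently, provided that each is at least as likely to be reported when present as when absent.*

*(c) Timed trees. The edges of a rooted tree carry independent exponential waiting times, and the tumor has an independent age $\tau$. A vertex is present when the waiting times on its path from the root sum to at most $\tau$. The set $L$ is any set of vertices other than the root.*

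With constant age, (b) includes all oncogenetic trees. It also includes the discrete conjunctive Bayesian networks of Beerenwinkel *et al.* (2007), with any events hidden.

**Proof.** (a) Conditioning on $x\in X$ preserves the defining inequality. Every distribution satisfying that inequality is the law of an increasing function of finitely many independent variables (Kahn, 2022, footnote 1; Gladkov, 2024, Proposition 3.1).

(b) Let $Y$ be the set of events before reporting errors. The condition $x\in Y$ involves only $\tau$ and the steps in $K_x$, and it reweights the law of $\tau$ by an increasing function. The conditional law of $Y$ is therefore obtained by treating the steps in $K_x$ as complete and replacing $\tau$ by a stochastically larger age $\tau'$. Generate $\tau\le\tau'$ as quantiles of one uniform variable $u$. This gives versions $Y^0\subseteq Y^1$ of the unconditional and conditional sets, both increasing in $u$ and in the variables $-t_e$.

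Suppose that $x$ is reported with probability $\alpha$ when absent and $\beta\ge\alpha$ when present. Its report reweights the law of $Y$ by $\alpha+(\beta-\alpha)Y_x$. The result is a mixture of the laws of $Y^0$ and $Y^1$, so it is the law of $Y^\xi$ for an independent bit $\xi$. The other reports are increasing functions of $Y^\xi$ and of further independent uniform variables.

(c) Let $v_0,\dots,v_m=x$ be the path from the root, and let $s_j$ be $\tau$ minus the arrival time at $v_j$. Given $s_m\ge0$, the sequence $s_0,\dots,s_m$ is a Markov chain. Its step from $s_{j-1}=s$ has density proportional to

$$e^{\kappa_js'}\Pr(s_m\ge0\mid s_j=s')\,\mathbf 1[s'\le s],$$

where $\kappa_j$ is the rate of the edge. These laws are truncations of one fixed measure, so they increase stochastically with $s$. Sampling by quantiles makes every $s_j$ an increasing function of independent uniform variables. The waiting times off the path are unaffected by the conditioning. Presence of any vertex is increasing in the $s_j$ and in the negatives of those waiting times. ■

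## 3. COMPARING A DISTRIBUTION WITH ITS TREE

### 3.1. The algorithm

The following algorithm assigns a tree $T^+$ to any distribution, using only its distances. It is single linkage on the lifts, the construction that underlies the pivot method of Agarwala *et al.* (1999) when the root is the pivot.

1. Start with one cluster for each event $x$, and put $a_x=p_x$.
2. Find the largest lift $m$ between events in different clusters. Join those two clusters at a new vertex $v$, and put $a_v=1/\max\{1,m\}$.
3. Repeat Step 2 until one cluster remains, and attach it to a root with $a_r=1$.
4. Give the edge from each parent $u$ to its child $v$ the probability $a_v/a_u$.

**Lemma 3.1.** *The output $T^+$ is an oncogenetic tree with $q_x=p_x$ and $q_{xy}\ge p_{xy}$ for all $x,y$. If (3) holds, then $T^+$ has the same distances as $P$.*

**Proof.** Successive values of $m$ do not increase, and $\ell(x,y)\le1/p_x$ for all $y$. Hence all edge probabilities are at most 1. If the clusters of $x$ and $y$ are joined at value $m$, then $\ell(x,y)\le m$, so $q_{xy}=p_xp_y\max\{1,m\}\ge p_{xy}$. Moreover, $x$ and $y$ are connected by a chain of pairs whose lifts are at least $m$. Under (3), this gives $\ell(x,y)=m\ge1$. ■

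### 3.2. Extremality proof

We call a twice continuously differentiable function $\phi$ on $[0,\infty)$ *3-convex* if $\phi''$ is increasing. Our first main result is the following.

**Theorem 3.1.** *Let $P$ be cooperative, and let $T$ be an oncogenetic tree with $q_x=p_x$ for all $x$. Let $w\ge0$, and let $\phi$ be 3-convex. Then*

$$E\,\phi(N_w)\ \ge\ E_T\,\phi(N_w)$$

*in each of the following cases:*

*(i) $p_{xy}=q_{xy}$ for all pairs;*

*(ii) $p_{xy}\ge q_{xy}$ for all pairs, and $\phi$ is convex;*

*(iii) $p_{xy}\le q_{xy}$ for all pairs, and $\phi$ is concave.*

The distribution $P_T$ is itself cooperative. Case (i) therefore says that one distribution minimizes all of these expectations simultaneously, among the cooperative distributions with its distances.

The proof is an induction over the top split. The difficulty is that $P$ need not have a hidden vertex on which to condition. Undoing the root edge formally produces a measure that may have negative mass at the empty set, and the induction hypothesis cannot be averaged against such a measure. We first compare conditional laws with this signed measure. We then place a single probability law between it and all the conditional laws.

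Case (i) follows from case (ii) by adding $|\phi''(0)|\,t^2$ to $\phi(t)$, since the second moments of $N_w$ agree. Put $\sigma=1$ in case (ii) and $\sigma=-1$ in case (iii). Call a function $\psi$ on $[0,\infty)$ *admissible* if it is convex and $\sigma\psi$ is increasing.

For the next two lemmas, assume the hypotheses of case (ii) or (iii), with $n\ge2$. Let $(A,B,a)$ be the top split, and define

$$U=\sum_{i\in A}w_iX_i,\qquad V=\sum_{j\in B}w_jX_j,\qquad \Lambda\psi=\psi(0)+\frac1a\,E[\psi(V)-\psi(0)].$$

Let $U_i$ and $V_j$ be the parts of these sums contributed by the events preceding $i$ and $j$, respectively.

**Lemma 3.2.** *For every $i\in A$ and every admissible $\psi$, we have $E^i\psi(V)\ge\Lambda\psi$.*

**Proof.** Put $\chi_j=\psi(V_j+w_j)-\psi(V_j)$, so that $\psi(V)-\psi(0)=\sum_{j\in B}X_j\chi_j$. By convexity, $\chi_j$ is an increasing function of $X$. Admissibility also gives $(p_{ij}-q_{ij})\chi_j\ge0$. Association given $j$, together with $q_{ij}=p_ip_j/a$, yields

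$$E[X_iX_j\chi_j]=p_jE^j[X_i\chi_j]\ \ge\ p_{ij}E^j\chi_j\ \ge\ q_{ij}E^j\chi_j=\frac{p_i}{a}E[X_j\chi_j].$$

Sum over $j$ and divide by $p_i$. ■

The next construction takes a maximum of stop-loss transforms, a standard device for convex orders (Müller and Scarsini, 2006).

**Lemma 3.3.** *There is a nonnegative random variable $Z$ with finitely many values such that*

$$E^i\psi(V)\ \ge\ E\psi(Z)\ \ge\ \Lambda\psi$$

*for every $i\in A$ and every twice continuously differentiable admissible $\psi$.*

**Proof.** Let $\mu=EV/a$, and for $t\ge0$ let

$$m(t)=\max\{E(V-t)_+/a,\ \mu-t\}.$$

This function is convex, has finitely many linear pieces, and vanishes for large $t$. Since $m(0)=\mu$ and $m(t)\ge\mu-t$, all its slopes lie in $[-1,0]$. Hence $\Pr(Z>t)=-m'(t+)$ defines a nonnegative variable with $E(Z-t)_+=m(t)$ and $EZ=\mu$.

Let $h_t^+(u)=(u-t)_+$ and $h_t^-(u)=(t-u)_+=h_t^+(u)+t-u$. The functional $\Lambda$ is linear, fixes constants, and sends the identity function to $\mu$. Therefore

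$$Eh_t^+(Z)=\max\{\Lambda h_t^+,\ \mu-t\},\qquad Eh_t^-(Z)=\max\{\Lambda h_t^-,\ 0\}.$$

This proves the second inequality of the lemma for $h_t^+$ and $h_t^-$.

If $\sigma=1$, Lemma 3.2 gives both $E^ih_t^+(V)\ge\Lambda h_t^+$ and $E^ih_t^+(V)\ge E^iV-t\ge\mu-t$. If $\sigma=-1$, it gives $E^ih_t^-(V)\ge\Lambda h_t^-$, and this expectation is also nonnegative. So the first inequality holds for $h_t^+$ when $\sigma=1$, and for $h_t^-$ when $\sigma=-1$.

Finally, let $[0,M]$ contain all values of $V$ and $Z$. On this interval, Taylor's formula gives

$$\psi=\psi(0)+\psi'(0)h_0^++\int_0^M\psi''(t)h_t^+\,dt=\psi(M)-\psi'(M)h_M^-+\int_0^M\psi''(t)h_t^-\,dt.$$

Apart from the constant, all coefficients are nonnegative in the first expression if $\sigma=1$, and in the second if $\sigma=-1$. The lemma follows by linearity. ■

**Proof of Theorem 3.1.** We use induction on $n$, for all $\phi$ at once. For $n=1$ the distributions agree. For $n\ge2$, note that the hypotheses hold for the marginals on $A$ and $B$, and for every shift $\phi(\cdot+z)$ with $z\ge0$.

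For $i\in A$, let $\psi_i(t)=\phi(t+w_i)-\phi(t)$. This function and its shifts are admissible. Adding the events of $A$ one at a time gives

$$E\phi(U+V)-E\phi(V)=\sum_{i\in A}p_i\,E^i\psi_i(U_i+V).\tag{4}$$

Under the law given $i$, let $V'$ be a copy of $V$ independent of $X$. For $u,v\ge0$ we have the identity

$$\psi_i(u+v)=\psi_i(u)+\psi_i(v)-\psi_i(0)+\int_0^u\!\!\int_0^v\psi_i''(s+t)\,dt\,ds.$$

As in Tchen (1980), it gives

$$E^i\psi_i(U_i+V)-E^i\psi_i(U_i+V')=\int_0^\infty\!\!\int_0^\infty\psi_i''(s+t)\,\mathrm{Cov}^i\big(\mathbf 1[U_i>s],\mathbf 1[V>t]\big)\,dt\,ds.$$

The right side is nonnegative by association. By Lemma 3.3, replacing $V'$ with an independent $Z$ can only lower the expectation further. The same $Z$ serves for every $i$, so the sum in (4) can be reassembled:

$$E\phi(U+V)-E\phi(V)\ \ge\ \sum_{i\in A}p_i\,E^i\psi_i(U_i+Z)=E\phi(U+Z)-E\phi(Z).\tag{5}$$

Let $U^\circ$ and $V^\circ$ be the weighted burdens of samples from $R_A$ and $R_B$, independent of each other and of everything else. The induction hypothesis on $A$, applied for each value of $Z$, gives

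$$E\phi(U+Z)\ge(1-a)E\phi(Z)+aE\phi(U^\circ+Z).$$

Thus the right side of (5) is at least $aE\psi(Z)$, where $\psi(t)=E\phi(U^\circ+t)-\phi(t)$. This $\psi$ is admissible, so Lemma 3.3 gives

$$aE\psi(Z)\ge a\Lambda\psi=E\psi(V)-(1-a)\psi(0).$$

Substituting in (5), we obtain

$$E\phi(U+V)\ \ge\ E\phi(U^\circ+V)-(1-a)\big(E\phi(U^\circ)-\phi(0)\big).$$

The induction hypothesis on $B$, applied for each value of $U^\circ$, gives

$$E\phi(U^\circ+V)\ge(1-a)E\phi(U^\circ)+aE\phi(U^\circ+V^\circ).$$

Hence $E\phi(U+V)\ge(1-a)\phi(0)+aE\phi(U^\circ+V^\circ)$. By (2), the last expression is $E_T\phi(N_w)$. ■

**Corollary 3.1.** *If $P$ is cooperative, then for every $S\subseteq L$,*

$$\Pr(X\cap S\ne\emptyset)\ \ge\ \Pr\nolimits_{T^+}(X\cap S\ne\emptyset).$$

*If its distances are also tree-like, then $\Pr(S\subseteq X)\ge\Pr_{T^+}(S\subseteq X)$ as well. In that case both bounds are the best possible for cooperative distributions with those distances.*

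**Proof.** Let $w$ be the indicator of $S$, and use Lemma 3.1. Apply case (iii) to $\phi(t)=-e^{-bt}$ and case (i) to $\phi(t)=e^{b(t-|S|)}$, and let $b\to\infty$. For tree-like distances, $P_{T^+}$ attains both bounds. ■

**Corollary 3.2.** *Let $P$ be cooperative.*

*(a) If $P$ has the same distances as $T$, then $P=P_T$ if and only if $EN^3=E_TN^3$.*

*(b) For $n\ge3$, $P$ is the distribution of an oncogenetic tree if and only if each of its marginals on three events is.*

**Proof.** Necessity is clear in both parts.

(a) Since $N^3=N+6\binom N2+6\binom N3$, equal event frequencies imply

$$EN^3-E_TN^3=6\sum_{|S|=2}(p_S-q_S)+6\sum_{|S|=3}(p_S-q_S).\tag{6}$$

The first sum vanishes. In the second, association given $x$ and (1) show that $p_{xyz}\ge p_{xy}p_{xz}/p_x=q_{xyz}$, where $z$ is the outlier. Equality of third moments therefore forces $p_S=q_S$ for all $|S|\le3$, and then $EN_w^3=E_TN_w^3$ for every $w$.

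Both functions $t^3\pm e^{-t}$ are 3-convex, so Theorem 3.1 gives $Ee^{-N_w}=E_Te^{-N_w}$ for all $w\ge0$. The generating polynomials of $P$ and $P_T$ thus agree on $(0,1]^L$, and $P=P_T$.

(b) The hypothesis implies (3), so $T^+$ has the distances of $P$. By (1), the frequency of a triple in any tree is the product of its three event frequencies, its largest lift and its smallest lift. Hence $P$ and $T^+$ agree on all triples, and (a) applies. ■

### 3.3. Approximation proof

Our second main result makes Corollary 3.2(a) quantitative. We write $\|\cdot\|_1$ for the sum of the absolute masses of a signed measure.

**Theorem 3.2.** *Let $P$ be strongly cooperative, and let $T$ be an oncogenetic tree on $L$.*

*(a) If $q_x=p_x$ for all events and $q_{xy}\le p_{xy}$ for all pairs, in particular if $P$ and $T$ have the same distances, then*

$$\|P-P_T\|_1\ \le\ 4\,\big(EN^3-E_TN^3\big).$$

*(b) For arbitrary $T$, let $\theta=\max_{|S|\le3}|p_S-q_S|$. Then $2\theta\le\|P-P_T\|_1\le40n^3\theta$.*

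Neither bound depends on the depth of the tree or on the frequency of the rarest event. Section 4 shows that the constant in (a) is within a factor of three of the best possible, and that the order $n^3$ in (b) is optimal.

We first bound the dependence between two groups of events by one covariance. We then apply this at each split of the tree, so that every pair and every triple is charged once. The first lemma combines the resampling proof of Harris' inequality with the device of Newman (1980) of adding a multiple of the count to make a function monotone.

**Lemma 3.4.** *Let $Y$ and $W$ be random subsets of $L$ that are increasing functions of the same independent real variables $\omega_1,\dots,\omega_m$. Let $W'$ be a copy of $W$ independent of $Y$. If $|g|\le1$, then*

$$|Eg(Y,W)-Eg(Y,W')|\le4\,\mathrm{Cov}(|Y|,|W|).$$

**Proof.** Put $H(I,J)=4|I||J|-g(I,J)$. For $I\subseteq I'$ and $J\subseteq J'$,

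$$H(I,J)+H(I',J')\ge H(I,J')+H(I',J).\tag{7}$$

Indeed, equality holds if $I=I'$ or $J=J'$. Otherwise the product term contributes at least 4 to the difference of the two sides, and $g$ changes that difference by at most 4.

Replace the variables $\omega_s$ by independent copies $\omega_s'$ one at a time, in the argument of $W$ only. At step $s$, fix all variables except $\omega_s$ and $\omega'_s$, and write $h(\alpha,\beta)$ for the value of $H$ when $Y$ uses $\alpha$ and $W$ uses $\beta$ in coordinate $s$. By (7), $h(\alpha,\alpha)+h(\beta,\beta)\ge h(\alpha,\beta)+h(\beta,\alpha)$. Averaging gives $Eh(\omega_s,\omega_s)\ge Eh(\omega_s,\omega_s')$.

After $m$ steps we have $EH(Y,W)\ge EH(Y,W')$, which is one side of the claim. Replacing $g$ by $-g$ gives the other. ■

For a triple $S=\{x,y,z\}$ with outlier $z$ in $T$, and with $y$ preceding $x$, define

$$c_S=p_x\,\mathrm{Cov}^x(X_y,X_z)=p_{xyz}-\frac{p_{xy}\,p_{xz}}{p_x}.$$

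For cooperative $P$, this is nonnegative.

**Lemma 3.5.** *If $P$ is strongly cooperative and $q_x=p_x$ for all $x$, then*

$$\|P-P_T\|_1\le12\sum_{|S|=2}|p_S-q_S|+24\sum_{|S|=3}c_S.$$

**Proof.** We use induction on $n$. For $n=1$ the distributions agree. Otherwise let $(A,B,a)$ be the top split. Let $P_A,P_B$ be the marginals of $P$, and $Q_A,Q_B$ those of $P_T$. Let $D$ be the sum of $|p_{ij}-q_{ij}|$ over $i\in A$ and $j\in B$. Let $C_A$ be the sum of $c_S$ over triples with two events in $A$ and one in $B$, and define $C_B$ symmetrically.

For $i\in A$, let $\nu_i$ be the law of $X\cap B$ given $i$. Define

$$\lambda=\delta+\frac{P_B-\delta}{a},\qquad \eta=\sum_{i\in A}p_i\|\nu_i-\lambda\|_1.$$

*Step 1: bounding $\eta$.* Let $g$ be a function on subsets of $B$ with $|g|\le1$. For $j\in B$, let $W_j$ be the part of $X\cap B$ preceding $j$, and put $\chi_j=g(W_j\cup\{j\})-g(W_j)$. Telescoping as in Lemma 3.2 gives

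$$p_i\int g\,d(\nu_i-\lambda)=\sum_{j\in B}\Big(p_j\,\mathrm{Cov}^j(X_i,\chi_j)+(p_{ij}-q_{ij})E^j\chi_j\Big).$$

Since $|\chi_j|\le2$ and $\chi_j$ depends only on $W_j$, both functions $4|W_j|\pm\chi_j$ are increasing. Association gives $|\mathrm{Cov}^j(X_i,\chi_j)|\le4\,\mathrm{Cov}^j(X_i,|W_j|)$. Maximizing over $g$ and summing over $i$, we get

$$\eta\le2D+4C_B.\tag{8}$$

*Step 2: separating $A$ from $B$.* Let $\nu$ be one of the $\nu_i$ that is nearest to $\lambda$. Then $\nu$ is a probability measure, and

$$\sum_{i\in A}p_i\|\nu_i-\nu\|_1\le2\eta,\qquad \|\nu-\lambda\|_1\sum_{i\in A}p_i\le\eta.\tag{9}$$

Let $f$ be a function on $2^A\times2^B$ with $|f|\le1$. For $i\in A$, let $Y_i$ be the part of $X\cap A$ preceding $i$, and put $g_i(I,J)=f(I\cup\{i\},J)-f(I,J)$. If $W$ has law $\nu$ and is independent of $X$, then

$$\int f\,d(P-\delta\otimes P_B)=\sum_{i\in A}p_iE^ig_i(Y_i,X\cap B),$$

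$$\int f\,d\big((P_A-\delta)\otimes\nu\big)=\sum_{i\in A}p_iE^ig_i(Y_i,W).$$

Strong cooperativity allows us to apply Lemma 3.4 to the law given $i$. As $|g_i|\le2$, the two expectations with index $i$ differ by at most $8\,\mathrm{Cov}^i(|Y_i|,|X\cap B|)+2\|\nu_i-\nu\|_1$. Put $\tilde P=\delta\otimes P_B+(P_A-\delta)\otimes\nu$. By (9),

$$\|P-\tilde P\|_1\le8C_A+4\eta.\tag{10}$$

*Step 3: comparing with the tree.* We have $Q_A-\delta=a(R_A-\delta)$ and $a\lambda=P_B-(1-a)\delta$. With (2), these give

$$\delta\otimes P_B+(Q_A-\delta)\otimes\lambda-P_T=R_A\otimes(P_B-Q_B).$$

Consequently,

$$\tilde P-P_T=(P_A-Q_A)\otimes\nu+(Q_A-\delta)\otimes(\nu-\lambda)+R_A\otimes(P_B-Q_B).$$

Since $\|Q_A-\delta\|_1\le2\sum_{i\in A}p_i$, the middle term has norm at most $2\eta$, by (9). Combining this with (8) and (10) yields

$$\|P-P_T\|_1\le\|P_A-Q_A\|_1+\|P_B-Q_B\|_1+12D+8C_A+24C_B.$$

The induction hypothesis bounds the first two terms by the contributions of the pairs and triples inside $A$ and inside $B$. ■

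**Proof of Theorem 3.2.** (a) By (1) and the assumption on pairs, $c_S\le p_S-q_S$ for every triple. Lemma 3.5 and (6) give the result.

(b) The lower bound holds because $p_S$ and $q_S$ are probabilities of the same event.

For the upper bound, we first equalize the event frequencies. If $p_x>q_x$, delete $x$ from $X$ independently with probability $1-q_x/p_x$. If $q_x>p_x$, multiply the probability of the edge into $x$ by $p_x/q_x$. The new $P$ is strongly cooperative, because its law given $x$ is the old law given $x$ with independent deletions of the other events.

These changes alter $\|P-P_T\|_1$ by at most $2n\theta$, and each $p_S-q_S$ by at most $|S|\theta$. Pairs now differ by at most $3\theta$ and triples by at most $4\theta$. Using the new frequencies, (1) gives

$$c_S=(p_S-q_S)+\frac{q_{xz}}{q_x}(q_{xy}-p_{xy})+\frac{p_{xy}}{p_x}(q_{xz}-p_{xz})\le10\theta.$$

By Lemma 3.5, the original distance is at most $\big(2n+36\binom n2+240\binom n3\big)\theta\le40n^3\theta$. ■

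Part (b) gives an error bound that can be computed from a sample, whichever program produced the tree.

**Corollary 3.3.** *Take $k$ independent samples from a strongly cooperative $P$. Let $\hat\theta_T$ be the largest difference between $q_S$ and the observed frequency of $S$, over $|S|\le3$. For $0<\alpha<1$, let $\rho=\sqrt{\log(2n^3/\alpha)/(2k)}$. With probability at least $1-\alpha$, every oncogenetic tree $T$ on $L$ satisfies*

$$2(\hat\theta_T-\rho)\le\|P-P_T\|_1\le40n^3(\hat\theta_T+\rho).$$

**Proof.** There are at most $n^3$ nonempty sets of size at most 3. By Hoeffding's inequality and a union bound, all their observed frequencies are within $\rho$ of the true ones with probability at least $1-\alpha$. Apply Theorem 3.2(b). ■

## 4. EXAMPLES

**A panel of events.** Suppose that 20 events each have frequency $.18$, and that every pair has frequency $.036$. These are the distances of a tree with one hidden vertex, reached with probability $.9$, and leaf edges of probability $.2$. The second-moment, or capacity, bound says that at least $(EN)^2/EN^2=.75$ of the tumors carry one of the events. For a cooperative distribution, Corollary 3.1 raises this to $.9(1-.8^{20})>.889$, and the tree attains that bound.

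**Sharpness.** Let $n\ge3$. Suppose that half of the tumors are young and half are old, and that the events occur independently with probability $1/n$ in the former and $3/n$ in the latter. This is a model of type (b) in Proposition 2.1, with

$$p_x=2/n,\qquad p_{xy}=5/n^2,\qquad p_{xyz}=14/n^3.$$

It has the distances of a tree with one hidden vertex, reached with probability $4/5$, and leaf edges of probability $5/(2n)$. In that tree $q_{xyz}=12.5/n^3$, so $\theta=1.5/n^3$.

As $n$ grows, the probability of no event tends to $(e^{-1}+e^{-3})/2\approx.209$ under $P$, and to $.2+.8e^{-2.5}\approx.266$ under the tree. The $L_1$ distance stays bounded away from zero, so the order $n^3$ in Theorem 3.2(b) cannot be lowered. For $n=3$, each of the eight profiles differs in probability by exactly $\theta$, and the third moments differ by $6\theta$. Thus the constant in Theorem 3.2(a) cannot be smaller than $4/3$.

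**Ordinary association is not enough.** Take three independent fair bits, and let each of three events be present when at least one of a different pair of the bits equals 1. The distribution is associated. Its distances are tree-like, with $p_x=3/4$ and $p_{xy}=5/8$. However, $p_{xyz}=1/2$, which is less than the tree value $25/48$. Events that can be reached by alternative routes may therefore violate our bounds.

**Cavender-Farris trees.** In a Cavender-Farris tree, a bit may flip in either direction along an edge. Take one hidden vertex below the root, $n\ge4$ leaves, and a common flip probability in $(0,1/2)$. The probability of a profile $S$ is then a positive combination of two distinct geometric sequences in $|S|$, so it is strictly log-convex in $|S|$. The inequality of Proposition 2.1(a) is therefore strict for incomparable sets.

For small $\gamma$ of either sign, adding $\gamma(-1)^{|S|}$ to each profile probability gives another totally positive distribution. It has the same marginals on every proper subset of $L$, while the probabilities of the full and empty profiles can move in either direction. This tree is thus neither extremal nor determined by any $n-1$ events at a time, even among strongly cooperative distributions. Both of our theorems depend on the one-sided nature of the oncogenetic model.

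## 5. DISCUSSION AND FURTHER WORK

A distance-based tree has a meaning even when its hidden vertices correspond to nothing in the tumor. For any cooperative process, the single-linkage tree gives a conservative value for the fraction of tumors detected by each panel of events. If the distances are tree-like, the tree is the extremal process with those distances, and all the errors in triple frequencies have the same sign. They cannot cancel, so a single moment detects them. For strongly cooperative processes, that moment also controls the error in the probability of every set of profiles.

Apart from Corollary 3.3, our statements concern population frequencies. That corollary needs on the order of $n^6\epsilon^{-2}\log(n/\alpha)$ samples to bring its sampling term below $\epsilon$. Its upper bound is uninformative at the size of the renal cancer study of Desper *et al.* (2000), which had 12 events and 116 tumors, and we have not analyzed any data here. Cooperativity is also a real assumption. One consequence that can be checked directly is $p_xp_{xyz}\ge p_{xy}p_{xz}$ for all $x,y,z$.

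Two mathematical questions remain open. We do not know whether Theorem 3.2 holds for all cooperative distributions. We also do not know whether Theorem 3.1(i) extends, for strongly cooperative distributions, from functions of a weighted burden to all functions on $2^L$ with nonnegative third mixed differences. Our proof does not give this, because the construction in Lemma 3.3 is one-dimensional.

## REFERENCES

Agarwala, R., Bafna, V., Farach, M., Paterson, M., and Thorup, M. 1999. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.* 28, 1073–1085.

Beerenwinkel, N., Eriksson, N., and Sturmfels, B. 2007. Conjunctive Bayesian networks. *Bernoulli* 13, 893–909.

Christofides, T.C., and Vaggelatou, E. 2004. A connection between supermodular ordering and positive/negative association. *J. Multivariate Anal.* 88, 138–151.

Denuit, M., Dhaene, J., and Ribas, C. 2001. Does positive dependence between individual risks increase stop-loss premiums? *Insurance Math. Econom.* 28, 305–308.

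Denuit, M., Lefèvre, C., and Shaked, M. 1998. The s-convex orders among real random variables, with applications. *Math. Inequal. Appl.* 1, 585–613.

Desper, R., Jiang, F., Kallioniemi, O.-P., Moch, H., Papadimitriou, C.H., and Schäffer, A.A. 2000. Distance-based reconstruction of tree models for oncogenesis. *J. Comput. Biol.* 7, 789–803.

Esary, J.D., Proschan, F., and Walkup, D.W. 1967. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1466–1474.

Gladkov, N. 2024. A strong FKG inequality for multiple events. *Bull. London Math. Soc.* 56. arXiv:2305.02653.

Glaz, J., and Johnson, B.McK. 1984. Probability inequalities for multivariate distributions with dependence structures. *J. Amer. Statist. Assoc.* 79, 436–440.

Harris, T.E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Kahn, J. 2022. A note on positive association. arXiv:2210.08653.

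Kandiros, V., Daskalakis, C., Dagan, Y., and Choo, D. 2023. Learning and testing latent-tree Ising models efficiently. *Proc. 36th Conf. Learning Theory*, PMLR 195. arXiv:2211.13291.

Karlin, S., and Studden, W.J. 1966. *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York.

Lyons, R. 1992. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 2043–2088.

Müller, A., and Scarsini, M. 2006. Stochastic order relations and lattices of probability measures. *SIAM J. Optim.* 16, 1024–1043.

Newman, C.M. 1980. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

Tchen, A.H. 1980. Inequalities for distributions with given marginals. *Ann. Probab.* 8, 814–827.

van den Berg, J., Häggström, O., and Kahn, J. 2006. Some conditional correlation inequalities for percolation and related processes. *Random Structures Algorithms* 29, 417–435.

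Zwiernik, P., and Smith, J.Q. 2011. Implicit inequality constraints in a binary tree model. *Electron. J. Stat.* 5, 1276–1312.
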